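# Overcomplete Tensor Canonical Polyadic Decomposition with Only One Random Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**— The classical eigenvalue method computes the canonical polyadic decomposition (CPD) of a generic tensor whose rank $R$ is at most its second largest dimension. Recent methods reach nearly the sum of two dimensions when all factors are generic. We show that randomness in one factor is enough. Let two factor matrices of a third-order tensor be arbitrary fixed matrices, over any field, whose Kruskal ranks add up to at least $(1+\epsilon)R$. Let the third be random, with no two columns linearly dependent. Suppose that each of its columns, given the previous ones, has probability at most $\epsilon/8$ of lying in any fixed subspace of dimension below $6/\epsilon$. For fixed $\epsilon$, except with probability exponentially small in $R$, the CPD is unique, and a randomized algorithm finds it in polynomial time in exact arithmetic. The result also covers a fixed third factor of Kruskal rank at least $6/\epsilon$ whose columns are put in random order. In this model the threshold on $R$ is optimal up to the factor $1+\epsilon$, and order $1/\epsilon$ slices are necessary. Tensors of higher order are handled by grouping modes.

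## I. Introduction

A canonical polyadic decomposition (CPD) expresses a tensor with the smallest possible number $R$ of rank-1 terms. The vectors of these terms form one *factor matrix* per mode. Pimentel-Alarcón [1] recovers them by an eigenvalue method related to [2], [3], under two assumptions: every vector of every factor is drawn independently from a density (**A1**), and the tensor has order at least three and two dimensions of size at least $R$ (**A2**).

Larger ranks have been reached in two ways. One allows worst-case factors and uses their Kruskal ranks $k_1,k_2,k_3$. (The Kruskal rank is the largest $k$ such that any $k$ columns are linearly independent.) The CPD is unique if $2R+2\le k_1+k_2+k_3$ [4], this inequality is sharp [5], and Sivan [6] gives a polynomial-time algorithm under it. The other way uses algebraic rank conditions, which are then verified for generic factors [7]–[11]. For comparable large dimensions, the best such result is due to Kothari, Moitra and Wein [11]. They reach $(1-\epsilon)$ times the sum of the two largest dimensions when all three factors are generic. Larger ranks are possible for nearly orthogonal random real vectors [12], by methods that rely on this geometry. Over finite fields, [13] adapts the eigenvalue method, which needs factors with independent columns.

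We obtain the rank range of [11] with two worst-case factors. If the third factor has a little randomness, independent of the other two, then
$$k_1+k_2\ \ge\ (1+\epsilon)R$$
gives uniqueness and polynomial-time recovery with high probability, for every fixed $\epsilon>0$ and over every field. The following table compares the guarantees for $D\times D\times D$ tensors with large $D$.

| Result | Factors | Rank |
|---|---|---|
| [1] | all generic | $D$ |
| [4], [6] | arbitrary, of Kruskal rank $D$ | $(3D-2)/2$ |
| [11] | all generic | $(2-\epsilon)D$ |
| Corollary 1 | two arbitrary of Kruskal rank $D$, one generic | $(2-\epsilon)D$ |
| Corollary 2 | all arbitrary of Kruskal rank $D$, columns of one shuffled | $(2-\epsilon)D$ |
| Corollary 4 | independent entries with atoms bounded away from 1, even over $\mathbb F_2$ | $(2-\epsilon)D$ |

For fully generic tensors we do not increase the asymptotic rank of [11]. The gain is in the hypothesis, and with worst-case factors the constant 2 is the best possible, whatever the running time.

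Our algorithm uses Koszul flattenings [14]. The idea of extracting from their column space the span of the products of two factors comes from [11]. The problem that remains afterwards is of the kind treated in [7]–[9], [15]. The main new step compares a random Koszul flattening with randomly *erasing* columns of a factor matrix. Its proof replaces one column at a time, in the manner of comparisons with erasure channels in information theory [16]. Erasure conditions also appear in the decoding of Reed–Muller codes [17].

### Organization of the paper

Section II gives the model, derives the algorithm and proves the main theorem. Section III counts operations. Section IV treats continuous, shuffled and discrete factors, and tensors of higher order. Section V shows that the assumptions are close to necessary.

### Notation

| Symbol | Meaning |
|---|---|
| $[R]$ | $\{1,\dots,R\}$ |
| $\mathcal X,\mathcal T$ | tensors |
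| $U_S$ | the columns of the matrix $U$ indexed by $S$ |
| $\Lambda^j$ | the $j$th exterior power of the space of vectors of length $q$ |
| $e_I$ | the basis element $e_{i_1}\wedge\dots\wedge e_{i_j}$ of $\Lambda^j$, for $I=\{i_1<\dots<i_j\}\subseteq[q]$ |

The field $\mathbb F$ is arbitrary. Distributions are Borel if $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and discrete otherwise. As in [1], [11], arithmetic and eigenvalue decompositions are exact.

## II. Model and Main Results

Let $K\ge3$, $R\ge2$, and
$$\mathcal X=\sum_{r=1}^R\bigotimes_{\ell=1}^K u^{\ell r}.$$
Single out one mode and call its vectors $a_r$. Split the other modes into two nonempty groups, and let $b_r$ and $c_r$ be the vectorized products of the $u^{\ell r}$ in each group. Then
$$\mathcal X=\sum_{r=1}^R a_r\otimes b_r\otimes c_r\ \in\ \mathbb F^{N_0\times N_1\times N_2}.\tag{1}$$
Let $A,B,C$ be the matrices with these columns. For $K=3$ they are the three factor matrices. It suffices to recover the terms of (1), since the vectors of a nonzero rank-1 tensor can be read from the fibers through a nonzero entry. We say that (1) is the *unique CPD* if every decomposition with at most $R$ terms consists of the same $R$ terms.

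Fix $\epsilon\in(0,1]$ and set $q=\lceil6/\epsilon\rceil$. We replace **A1** and **A2** with the following.

**A1′** There are $\beta_1,\dots,\beta_R\in[0,1]$, with $\sum_r\beta_r\le\epsilon R/8$, such that the conditional law of $a_r$ given $a_1,\dots,a_{r-1}$ gives mass at most $\beta_r$ to every subspace of dimension less than $q$. Also, with probability at least $1-\delta_1$, every two columns of $A$ are linearly independent.

**A2′** The pair $(B,C)$ is independent of $A$. There are integers $k_B,k_C\le R$, with $k_B+k_C\ge(1+\epsilon)R$, such that any prescribed $k_B$ columns of $B$ are linearly dependent with probability at most $\delta_0$, and the same holds for any prescribed $k_C$ columns of $C$.

Assumption **A1′** allows atoms, dependence between columns, and a small fraction of deterministic columns. The main case of **A2′** is that of fixed matrices with Kruskal ranks $k_B$ and $k_C$, where $\delta_0=0$. The matrices $B$ and $C$ may be related in any way. For example, they may be equal.

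The algorithm is built on an operation that we call a *lift*. It keeps two factors of a tensor and replaces the third with an invertible $R\times R$ matrix. After two lifts, the eigenvalue method applies. We first find a deterministic condition under which lifts work, and then derive this condition from **A1′**–**A2′**.

### Lifting a tensor

In this subsection and the next, $q\ge2$ and $0\le p\le q-2$ are arbitrary integers. Let $\alpha_1,\dots,\alpha_R$ be vectors of length $q$. We call a matrix with columns $u_1,\dots,u_R$ ***$j$-free*** if the system
$$\sum_{r=1}^R x_r\otimes u_r=0,\qquad \alpha_r\wedge x_r=0\quad(r\in[R])\tag{2}$$
has no nonzero solution $x_1,\dots,x_R\in\Lambda^j$.

A matrix with independent columns is $j$-free for every $j$. For $1\le j\le q$, a $j$-free matrix is also $(j-1)$-free. Indeed, a nonzero solution in degree $j-1$, wedged with a suitable $e_i$, is a nonzero solution in degree $j$.

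Given $\mathcal T=\sum_r\alpha_r\otimes b_r\otimes c_r$, its Koszul flattening is the linear map
$$M:\ \eta\otimes y\ \longmapsto\ \sum_r (y^{\mathsf T}c_r)\,(\alpha_r\wedge\eta)\otimes b_r,\qquad \eta\in\Lambda^p .$$
It depends only on $\mathcal T$. Extend the rule $(v\otimes b)\wedge\eta=(v\wedge\eta)\otimes b$ linearly to $q\times N_1$ matrices $X$, and define the lift
$$\mathcal S_p(\mathcal T)=\{X:\ X\wedge\eta\in\operatorname{im}M\ \text{ for all }\eta\in\Lambda^p\}.$$
This space is computed from $\mathcal T$ by solving linear systems.

**Lemma 1.** *Suppose that every $\alpha_r$ is nonzero, $B$ is $(p+2)$-free, and $C$ is $(q-p)$-free.*

*(a) The matrices $\alpha_r\otimes b_r$ form a basis of $\mathcal S_p(\mathcal T)$.*

*(b) If $\mathcal T=\sum_{r=1}^{R'}\alpha'_r\otimes b'_r\otimes c'_r$ with $R'\le R$, then $R'=R$, and the matrices $\alpha'_r\otimes b'_r$ also form a basis of $\mathcal S_p(\mathcal T)$.*

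*Proof.* We first show that
$$\operatorname{im}M=\bigoplus_r(\alpha_r\wedge\Lambda^p)\otimes b_r.\tag{3}$$
The sum is direct because $B$ is $(p+1)$-free. For equality, we need the map $\eta\otimes y\mapsto\big((y^{\mathsf T}c_r)\,\alpha_r\wedge\eta\big)_r$ to be onto $\prod_r(\alpha_r\wedge\Lambda^p)$.

Identify $\Lambda^q$ with the field. Every linear functional on this product has the form $(h_r)\mapsto\sum_rh_r\wedge\xi_r$, with $\xi_r\in\Lambda^{q-p-1}$. If it vanishes on the image of the map, then $\sum_r(\alpha_r\wedge\xi_r)\otimes c_r=0$. Since $C$ is $(q-p)$-free, every $\alpha_r\wedge\xi_r$ is zero, so the functional is zero. This proves (3).

By (3), each $\alpha_r\otimes b_r$ lies in $\mathcal S_p(\mathcal T)$. These matrices are independent because $B$ is 1-free. Now take any $X\in\mathcal S_p(\mathcal T)$. By (3), there are unique linear maps $\varphi_r:\Lambda^p\to\alpha_r\wedge\Lambda^p$ with
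$$X\wedge\eta=\sum_r\varphi_r(\eta)\otimes b_r .$$
Suppose that $\sum_i\eta_i\wedge v_i=0$, where $\eta_i\in\Lambda^p$ and $v_i\in\Lambda^1$. Then $x_r=\sum_i\varphi_r(\eta_i)\wedge v_i$ solves (2) for $B$ in degree $p+2$. Hence, for every $r$,
$$\sum_i\eta_i\wedge v_i=0\quad\Longrightarrow\quad\sum_i\varphi_r(\eta_i)\wedge v_i=0.\tag{4}$$

Fix $r$, and let $|I|=p$. For $i\in I$ we have $e_I\wedge e_i=0$, so (4) gives $\varphi_r(e_I)\wedge e_i=0$. Thus $\varphi_r(e_I)=w_I\wedge e_I$ for a unique vector $w_I$ supported outside $I$.

If $I$ and $I'$ differ by exchanging one element, (4) also gives $(w_I-w_{I'})\wedge e_{I\cup I'}=0$. So $w_I$ and $w_{I'}$ agree outside $I\cup I'$. Any two $p$-subsets that avoid an index $i$ are connected by exchanges that avoid $i$. Therefore the $i$th coordinate of $w_I$ is the same for all $I\not\ni i$. These coordinates define a vector $w$ with $\varphi_r(\eta)=w\wedge\eta$ for all $\eta$.

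We have $\alpha_r\wedge w\wedge\eta=0$ for all $\eta\in\Lambda^p$. Since $p+2\le q$, this forces $\alpha_r\wedge w=0$, so $w=\lambda_r\alpha_r$ for a scalar $\lambda_r$. Now $X-\sum_r\lambda_r\alpha_r\otimes b_r$ has zero product with every $\eta\in\Lambda^p$, and so it is zero. This proves (a).

For (b), the image of $M$ is contained in the sum of the $R'$ spaces $(\alpha'_r\wedge\Lambda^p)\otimes b'_r$. Each has dimension at most $\binom{q-1}p$, while the image has dimension $R\binom{q-1}p$ by (3). So $R'=R$, these spaces are nonzero, and the image is their direct sum. It follows that the matrices $\alpha'_r\otimes b'_r$ lie in $\mathcal S_p(\mathcal T)$ and are independent. By (a), they form a basis. ∎

### Two lifts and one eigenvalue problem

Let $\Sigma$ be a finite set of at least $100R(2^q+R+1)$ field elements. If $\mathbb F$ is too small, we take $\Sigma$ in an extension field and compute there.

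**Algorithm 1: CPD by two lifts**

**Input:** $\mathcal X$ as in (1), and integers $p,q$.

PART 1: Lift twice.

1. Draw $\Gamma\in\Sigma^{q\times N_0}$ uniformly. Apply it to the first mode of $\mathcal X$ to obtain $\mathcal T$.
2. Find a basis $X_1,\dots,X_R$ of $\mathcal S_p(\mathcal T)$. Let $\mathcal T'$ be the $q\times R\times N_1$ tensor whose slices along the second mode are the $X_i$.
3. Find a basis $Y_1,\dots,Y_R$ of $\mathcal S_{q-2}(\mathcal T')$.

PART 2: Diagonalize.

4. For $l=1,2$, let $P_l$ be the $R\times R$ matrix whose $i$th column is the transposed $l$th row of $Y_i$.
5. Let $\hat G$ be a matrix of eigenvectors of $P_2P_1^{-1}$.
6. For each $r$, factor $\sum_i(\hat G^{-1})_{ri}X_i$ as $\hat\alpha_r\otimes\hat b_r$.

PART 3: Solve for the other factors.

7. Solve $\mathcal T=\sum_r\hat\alpha_r\otimes\hat b_r\otimes\hat c_r$ for the $\hat c_r$.
8. Solve $\mathcal X=\sum_r\hat a_r\otimes\hat b_r\otimes\hat c_r$ for the $\hat a_r$.

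**Output:** the terms $\hat a_r\otimes\hat b_r\otimes\hat c_r$.

**Lemma 2.** *Let $\alpha_r=\Gamma a_r$. Suppose that $B$ is $(p+2)$-free, $C$ is $(q-p)$-free, the coordinates $\alpha_{r1}$ are nonzero, and the ratios $\alpha_{r2}/\alpha_{r1}$ are distinct. Then (1) is the unique CPD of $\mathcal X$, and Algorithm 1 returns its terms.*

*Proof.* By Lemma 1(a), $X_i=\sum_rG_{ir}\,\alpha_r\otimes b_r$ for an invertible matrix $G$. If $g_r$ denotes its $r$th column, then
$$\mathcal T'=\sum_r\alpha_r\otimes g_r\otimes b_r.$$
Here $G$ is $q$-free and $B$ is 2-free. So Lemma 1 applies to $\mathcal T'$ with $q-2$ in place of $p$. It gives $Y_i=\sum_rQ_{ir}\,\alpha_r\otimes g_r$ with $Q$ invertible. Thus $P_l=G\operatorname{diag}(\alpha_{rl})Q^{\mathsf T}$, and
$$P_2P_1^{-1}=G\operatorname{diag}(\alpha_{r2}/\alpha_{r1})G^{-1}.$$
The eigenvalues are distinct, so $\hat G$ equals $G$ up to the order and scale of its columns. Step 6 therefore returns the matrices $\alpha_r\otimes b_r$, up to order and scale. They are independent, so step 7 has only one solution.

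The matrices $b_r\otimes c_r$ are also independent. Otherwise we could eliminate one of them and write $\mathcal T$ with $R-1$ terms, contrary to Lemma 1(b). So step 8 has only one solution, and the output consists of the terms of (1).

For uniqueness, take a decomposition of $\mathcal X$ with at most $R$ terms $a'_r\otimes b'_r\otimes c'_r$, and put $\alpha'_r=\Gamma a'_r$. By Lemma 1(b), there are $R$ terms, and $\mathcal T'=\sum_r\alpha'_r\otimes g'_r\otimes b'_r$ for some vectors $g'_r$. By Lemma 1(b) again, the matrices $\alpha'_r\otimes g'_r$ form a basis of $\operatorname{span}\{\alpha_r\otimes g_r\}$.

The matrix $\sum_r\lambda_r\alpha_r\otimes g_r$ has column space $\operatorname{span}\{\alpha_r:\lambda_r\ne0\}$. So it has rank one only if exactly one $\lambda_r$ is nonzero. After reordering, $g'_r$ is therefore a nonzero multiple of $g_r$.

We now compare the two expansions of $\mathcal T'$, then those of $\mathcal T$, and then those of $\mathcal X$. Independence of the $g_r$ shows that $\alpha'_r\otimes b'_r$ is a nonzero multiple of $\alpha_r\otimes b_r$. Independence of these matrices shows that $c'_r$ is a nonzero multiple of $c_r$. Independence of the $b_r\otimes c_r$ shows that the two decompositions of $\mathcal X$ have the same terms. ∎

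### Freeness from erasures

Freeness says that some determinant is nonzero. For generic factors one example suffices to prove this, but that argument says nothing about a discrete or shuffled factor. We will instead bound the expected dimension of the solution space of (2).

For now, let the entries of $\Gamma$ be indeterminates, and work over the field $\mathbb F(\Gamma)$. Any set of at most $q$ independent vectors of $\mathbb F^{N_0}$ has independent images under $\Gamma$, because this holds for some value of $\Gamma$.

The first observation is that the constraint $\alpha\wedge x=0$ keeps, on average, at most about a fraction $j/q$ of *any* subspace of $\Lambda^j$.

**Lemma 3.** *Let the law of $a\in\mathbb F^{N_0}$ give mass at most $\beta$ to every subspace of dimension less than $q$. Then, for every subspace $W\subseteq\Lambda^j$,*
$$\mathbb E\dim\{x\in W:\ (\Gamma a)\wedge x=0\}\ \le\ (j/q+\beta)\dim W .$$

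*Proof.* Write $W(v)=\{x\in W:v\wedge x=0\}$. We claim that, for independent vectors $v_1,\dots,v_m$,
$$\sum_{i=1}^m\dim W(v_i)\le j\dim W.\tag{5}$$
After a change of basis, $v_i=e_i$. Order the $j$-subsets of $[q]$. Call the first $I$ for which $e_I$ appears in a nonzero $x$ the leading set of $x$. By Gaussian elimination, the number of leading sets that occur in a subspace equals its dimension. Every leading set of $W(e_i)$ is a leading set of $W$ that contains $i$. Each leading set has $j$ elements, which proves (5).

Now draw $q$ independent copies of $a$. Call a copy redundant if it lies in the span of the earlier ones. Each copy is redundant with probability at most $\beta$. The images under $\Gamma$ of the other copies are linearly independent, so (5) applies to them. Each redundant copy contributes at most $\dim W$. Taking expectations gives
$$q\,\mathbb E\dim W(\Gamma a)\le(j+q\beta)\dim W.\qquad∎$$

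The second observation is that such a constraint is at least as effective as one that either leaves $x_r$ free or sets it to zero.

**Lemma 4.** *Let $U$ be a fixed matrix with columns $u_1,\dots,u_R$, and let $\mu_1,\dots,\mu_R\in[0,1]$. Let $H_1,\dots,H_R$ be random subspaces of a finite-dimensional space $V$, revealed in order. Suppose that the conditional law of $H_r$ given the past satisfies*
$$\mathbb E\dim(W\cap H_r)\le\mu_r\dim W\qquad\text{for all subspaces }W\subseteq V.$$
*Let $S$ contain each $r\in[R]$ independently with probability $\mu_r$. Then*
$$\mathbb E\dim\Big\{x\in\prod_rH_r:\ \sum_rx_r\otimes u_r=0\Big\}\ \le\ \dim V\cdot\mathbb E\big[\,|S|-\operatorname{rank}U_S\,\big].$$

*Proof.* Denote the space on the left by $Z(H_1,\dots,H_R)$. Take $S$ independent of everything else. Put $V_r=V$ if $r\in S$, and $V_r=0$ otherwise. We replace $H_r$ by $V_r$ for $r=R,R-1,\dots,1$, and show that the expected dimension never decreases.

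Condition on the past before $H_r$ and on $V_{r+1},\dots,V_R$. For a subspace $H\subseteq V$, write
$$Z_H=Z(H_1,\dots,H_{r-1},H,V_{r+1},\dots,V_R).$$
Let $W$ be the image of $Z_V$ under $x\mapsto x_r$. Both $W$ and $Z_0$ are fixed by the conditioning. On $Z_H$, this map has kernel $Z_0$ and image $W\cap H$. Hence
$$\dim Z_H=\dim Z_0+\dim(W\cap H).$$
For $H=H_r$, the last term has conditional expectation at most $\mu_r\dim W$. For $H=V_r$, it has conditional expectation exactly $\mu_r\dim W$. This justifies the replacement.

After all replacements, the space is isomorphic to $V\otimes\ker U_S$. ∎

We can now combine the pieces. Under **A1′**–**A2′**, choose
$$p=\big\lfloor q\,(k_B/R-\epsilon/4)\big\rfloor-2.\tag{6}$$
Since $\epsilon R\le k_B\le R$ and $q\ge6/\epsilon$, we have $0\le p\le q-2$. Moreover,
$$\frac{p+2}q\le\frac{k_B}R-\frac\epsilon4,\qquad \frac{q-p}q\le1-\frac{k_B}R+\frac\epsilon4+\frac3q\le\frac{k_C}R-\frac\epsilon4.\tag{7}$$

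Condition on $B$. Apply Lemma 4 with $V=\Lambda^{p+2}$ and $H_r=\{x:(\Gamma a_r)\wedge x=0\}$. By Lemma 3, we may take $\mu_r=\min\{1,(p+2)/q+\beta_r\}$. By (7) and **A1′**, $\mathbb E|S|\le k_B-\epsilon R/8$. Hoeffding's inequality then gives
$$\Pr(|S|>k_B)\le e^{-\epsilon^2R/32}.$$
If $|S|\le k_B$, the columns of $B_S$ are dependent with probability at most $\delta_0$ over $B$. A nonzero space has dimension at least one, so
$$\Pr\big(B\text{ is not }(p+2)\text{-free}\big)\le\binom q{p+2}R\,\big(e^{-\epsilon^2R/32}+\delta_0\big).$$
The same argument applies to $C$ in degree $q-p$. Each of the two binomial coefficients is at most $2^{q-1}$.

It remains to substitute values for $\Gamma$. Suppose that both freeness conditions hold over $\mathbb F(\Gamma)$, and that every two columns of $A$ are independent. Each of the two systems (2) then has full column rank, witnessed by a minor that is a nonzero polynomial in $\Gamma$. The degrees of these two minors add up to at most $2^qR$. The polynomial
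$$\prod_r\alpha_{r1}\prod_{r<r'}(\alpha_{r1}\alpha_{r'2}-\alpha_{r2}\alpha_{r'1})$$
is also nonzero, and has degree $R^2$.

By the Schwartz–Zippel lemma, a nonzero polynomial of degree $d$ vanishes on at most a fraction $d/|\Sigma|$ of the points with coordinates in $\Sigma$. So the matrix drawn in step 1 satisfies the hypotheses of Lemma 2, except with probability $(2^qR+R^2)/|\Sigma|$. This completes the proof of our main result.

**Theorem 1.** *Let* **A1′**–**A2′** *hold over any field, with $q=\lceil6/\epsilon\rceil$ and $p$ as in (6). With probability at least*
$$1-\delta_1-2^qR\,\big(e^{-\epsilon^2R/32}+\delta_0\big)$$
*over the factors, $\mathcal X$ has rank $R$, (1) is its unique CPD, and Algorithm 1 returns this CPD with probability at least $0.99$ over its own random choices.*

Over $\mathbb R$, the algorithm may draw its random numbers from a density instead. The probability $0.99$ then becomes 1.

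## III. Computational Complexity

Let $n=\max\{N_1,N_2,R\}$ and
$$s=\max\Big\{q,\binom q2,\binom qp,\binom q{p+1}\Big\}\le2^q.$$
Each lift first finds equations for the image of a matrix of size at most $sn\times sn$. It then solves at most $s^2n$ linear equations in at most $qn$ unknowns.

Step 8 needs only $R$ entries of each slice, which we select one at a time. Choose $y\ne0$ such that $\hat B\operatorname{diag}(y)\hat C^{\mathsf T}$ vanishes on the entries selected so far. This matrix is nonzero, since the $\hat b_r\otimes\hat c_r$ are independent. Multiplying it by a random vector over $\Sigma$ reveals a nonzero row, except with probability $1/|\Sigma|$. Compute that row and select one of its nonzero entries.

Each round lowers the dimension of the space of admissible $y$ by one. It costs $\mathcal O(Rn)$ operations, including the update of this space. After $R$ rounds we have an invertible $R\times R$ system that serves for all slices. The additional failure probability $R/|\Sigma|$ is covered by our choice of $\Sigma$.

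| Step | Description | Operations |
|---|---|---|
| 1 | compress the first mode | $\mathcal O(qN_0N_1N_2)$ |
| 2–3 | two lifts | $\mathcal O(s^4n^3)$ |
| 4–5 | $R\times R$ pencil | $\mathcal O(R^3)$ and one eigenvalue decomposition |
| 6–7 | recover $B$ and $C$ | $\mathcal O(qn^3)$ |
| 8 | recover $A$ | $\mathcal O(R^2(n+N_0))$ |

Adding these costs gives the following.

**Theorem 2.** *On the successful runs described in Theorem 1, Algorithm 1 uses $\mathcal O(qN_0n^2+s^4n^3)$ field operations and one $R\times R$ eigenvalue decomposition.*

For a $D\times D\times D$ tensor with $R\le2D$ and fixed $\epsilon$, this is $\mathcal O(D^3)$. That is the order of the bound in [1] at $R=D$. Over a finite field, an extension of degree $\mathcal O(q+\log R)$ is large enough to contain $\Sigma$. The eigenvalues lie in this extension, and root finding gives them in randomized polynomial time.

## IV. Handling Continuous, Shuffled and Discrete Factors

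We say that *recovery succeeds* if (1) is the unique CPD and Algorithm 1 returns it with probability at least $0.99$.

### Continuous factors

When $A$ has a density, a single example gives a statement with probability one, for all sizes. Let $2\le q\le N_0$, $0\le p\le q-2$ and $t=\lceil R/q\rceil$. Choose $A$ and $\Gamma$ so that $\alpha_r=e_{i(r)}$, with each index used at most $t$ times.

In (2), $x_r$ then involves only the $e_I$ with $i(r)\in I$. The coefficient of $e_I$ in the first equation is a relation among at most $\min\{R,jt\}$ columns. So every matrix with at least this Kruskal rank is $j$-free. The corresponding minor is thus a nonzero polynomial in $(A,\Gamma)$. For almost every $A$, it remains a nonzero polynomial in $\Gamma$, and every two columns of $A$ are independent. The final step in the proof of Theorem 1 now applies.

**Corollary 1.** *Let $p,q,t$ be as above. Let $B$ and $C$ be any fixed real matrices with Kruskal ranks*
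$$k_B\ge\min\{R,(p+2)t\},\qquad k_C\ge\min\{R,(q-p)t\}.$$
*If $A$ has a density, recovery succeeds with probability 1, at the cost given in Theorem 2.*

Three choices of parameters are worth noting.

- For $(p,q)=(0,2)$ and $k_B=k_C=R$, we obtain the recovery guarantee of [1, Theorem 1].
- For even $q$, $p=q/2-1$ and $k_B=k_C=k$, we reach $R\le q\lfloor2k/(q+2)\rfloor$.
- For $p=0$, $q=N_0$ and $k_C=R$, we reach $R\le N_0\lfloor k_B/2\rfloor$. The cost is still polynomial, since $s\le q^2$.

### Shuffled factors

Return to $q=\lceil6/\epsilon\rceil$. Let $A$ be a fixed matrix of Kruskal rank at least $q$, with its columns put in uniformly random order. A subspace of dimension less than $q$ contains at most $q-1$ of these columns. So we may take
$$\beta_r=\min\Big\{1,\frac{q-1}{R-r+1}\Big\},\qquad\sum_r\beta_r\le q(1+\ln R).$$
Theorem 1 gives the following.

**Corollary 2.** *Let $A,B,C$ be any matrices over any field, with Kruskal ranks*
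$$k_A\ge q,\qquad k_B+k_C\ge(1+\epsilon)R,$$
*and let $R$ be large enough that $q(1+\ln R)\le\epsilon R/8$. Then recovery succeeds on $\sum_ra_{\pi(r)}\otimes b_r\otimes c_r$ for all but a fraction $2^qRe^{-\epsilon^2R/32}$ of the permutations $\pi$.*

When $k_A$ is a large constant, this rank is nearly twice Kruskal's bound, although the three matrices are described only by their Kruskal ranks.

### Discrete factors

Suppose that $a\in\mathbb F^N$ has independent entries, none of which takes any value with probability greater than $\theta<1$. Then, for every subspace $W$,
$$\Pr(a\in W)\le\theta^{\,N-\dim W}.\tag{8}$$
This is Odlyzko's observation [18]: some $\dim W$ coordinates determine all the others on $W$. It gives $\beta_r=\theta^{N_0-q+1}$ and $\delta_1\le R^2\theta^{N_0-1}$ in **A1′**.

**Corollary 3.** *Let $B,C$ be any fixed matrices with Kruskal ranks $k_B+k_C\ge(1+\epsilon)R$. Let $A$ have independent entries with atoms of mass at most $\theta$, where $\theta^{N_0-q+1}\le\epsilon/8$. Then recovery succeeds, except with probability*
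$$2^qRe^{-\epsilon^2R/32}+R^2\theta^{N_0-1}.$$

For fixed $\epsilon$ and $\theta$, a number of slices logarithmic in $R$ is therefore enough.

### Higher orders

Lemma 4 also verifies **A2′** for grouped modes. Fix $K=2h+1$ and $\theta<1$, and let $k\le R\le2k^h$ with $k$ large. Suppose that the $K$ factor matrices are independent, and that each is of one of two types:

(i) a fixed matrix of Kruskal rank at least $k$, with its columns in uniformly random order;

(ii) a $k\times R$ matrix with independent entries and atoms of mass at most $\theta$.

Fix $\gamma\in(0,1)$, and put $t_i=(1-\gamma)^{3i}k^i$. We claim that for $i\le h$ and any fixed set $J\subseteq[R]$ with $|J|\le t_i$, the vectors $u^{1r}\otimes\dots\otimes u^{ir}$, $r\in J$, are dependent with probability $e^{-\Omega(k)}$. For $i=1$, this follows from the Kruskal rank or from (8).

For $i>1$, condition on the first $i-1$ factors. Apply Lemma 4 to their products indexed by $J$, with $H_r=\operatorname{span}\{u^{ir}\}$. The space $V$ is the column span for type (i) and $\mathbb F^k$ for type (ii), so $\dim V\le R$.

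For type (i), a subspace of dimension $w<k$ contains at most $w$ columns. So when $m$ indices of $J$ remain to be revealed, we may take $\mu_r=1/\min\{k,m\}$. For type (ii), we may take $\mu_r=1/((1-\gamma)k)$. This is trivial for subspaces of dimension zero or at least $(1-\gamma)k$. For the others it follows from (8), since $\theta^{\gamma k}\le1/k$ for large $k$. In both cases,
$$\mathbb E|S|\le\frac{t_i}{(1-\gamma)k}+1+\ln k\le(1-\gamma)\,t_{i-1}.$$

By the Chernoff bound, $|S|>t_{i-1}$ has probability $e^{-\Omega(k)}$. The induction hypothesis then bounds the right side of Lemma 4, averaged over the first $i-1$ factors, by $R^2e^{-\Omega(k)}$. Zero columns occur with probability at most $R\theta^k$. In their absence, a dependence among the products gives a nonzero element of the space in Lemma 4. Since $R$ is polynomial in $k$, the claim follows.

Now let $R\le(2-\epsilon)k^h$, and choose $\gamma$ with $2(1-\gamma)^{3h}>2-\epsilon$. Form $B$ and $C$ from $h$ modes each. Then **A2′** holds with $k_B=k_C=\min\{R,\lfloor t_h\rfloor\}$, with $\delta_0=e^{-\Omega(k)}$, and with some positive constant in place of $\epsilon$. The remaining factor satisfies **A1′**, as in Corollaries 2 and 3.

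**Corollary 4.** *Fix an odd $K\ge3$, $\epsilon\in(0,1)$ and $\theta<1$. Let the factor matrices be independent and of type (i) or (ii), over any field. If*
$$k\le R\le(2-\epsilon)\,k^{(K-1)/2},$$
*then recovery succeeds in polynomial time, with probability $1-e^{-\Omega(k)}$.*

## V. Tightness

Three examples over $\mathbb R$ show how little room is left in the assumptions.

**The rank.** Take distinct numbers $z_1,\dots,z_R$, and let
$$b_r=(1,z_r,\dots,z_r^{k_B-1}),\qquad c_r=(1,z_r,\dots,z_r^{k_C-1}).$$
These Vandermonde matrices have Kruskal ranks $k_B$ and $k_C$. All the $b_r\otimes c_r$ lie in the space of Hankel matrices, which has dimension $k_B+k_C-1$. If $R\ge k_B+k_C$, they are dependent. Then $\mathcal X$ has rank less than $R$ for every $A$.

**The number of slices.** In the same example, let $k_B+k_C=(1+\epsilon)R$ and $N_0\le1/\epsilon$. We use a parameter count familiar from interleaved Reed–Solomon codes [19]. The map $(z,A)\mapsto\mathcal X$ has $R(N_0+1)$ parameters. It takes values in a space of dimension
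$$N_0(k_B+k_C-1)<R(N_0+1).$$
Its Jacobian has constant rank on an open set of full measure, so almost every $(z,A)$ lies on a curve along which $\mathcal X$ is constant. If $k_B\ge2$, the nodes are distinct and the $a_r$ are nonzero, then nearby parameters give different decompositions. By Fubini's theorem, for almost every $z$, uniqueness fails for almost every $A$.

**Independence of the factors.** Let $A$ be generic, with $N_0+k_B\le R$. Any $k_B$ coordinates are independent linear functionals on $\ker A$, because the remaining columns of $A$ span $\mathbb R^{N_0}$. So $k_B$ generic vectors of $\ker A$ form the rows of a matrix $B$ of Kruskal rank $k_B$. For this matrix, $\sum_ra_r\otimes b_r=0$, and $\mathcal X$ has rank less than $R$ for every $C$.

We collect these facts.

**Proposition 1.** *Let $\mathbb F=\mathbb R$ and $2\le k_B,k_C\le R$. In each case below, there are matrices $B,C$ with Kruskal ranks $k_B,k_C$ for which (1) is not the unique CPD, for almost every $A$:*

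*(a) $k_B+k_C\le R$;*

*(b) $k_B+k_C=(1+\epsilon)R$ and $N_0\le1/\epsilon$;*

*(c) $N_0+k_B\le R$, and $B$ is allowed to depend on $A$.*

## VI. Conclusions

Two factors of a CPD can be arbitrary, provided that their Kruskal ranks add up to at least $(1+\epsilon)R$ and the third factor is independent of them and satisfies **A1′**. For fixed $\epsilon$ and large $R$, two lifts then reduce the problem to one eigenvalue decomposition, over any field, with the probability given in Theorem 1. Neither the threshold on the Kruskal ranks nor the order $1/\epsilon$ of the number of slices can be improved in this model. Our running time is exponential in $1/\epsilon$, and our guarantees concern exact data. It remains open whether the dependence on $1/\epsilon$ can be made polynomial, and whether the comparison with erasures has a version for singular values that gives stability under noise.
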